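\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\lmax}{\lambda_{\max}(A)}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\LARGE \bf SIRS Epidemics on Networks: Logarithmic Mixing Below
the Spectral Threshold by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Azizan Ruhi and Hassibi on the exact
$3^n$-state Markov chain of the discrete-time SIRS
(Susceptible-Infected-Recovered-Susceptible) epidemic on an undirected
network. The theorem states that the chain mixes in $O(\log n)$ steps when
the largest adjacency eigenvalue is less than the ratio of the recovery rate
to the infection rate. The constant depends on the margin in this condition
and on the rate of immunity loss, which must be positive. Our proof is a
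union bound over two kinds of events: a long walk of successful coin tosses,
and a node that waits too long for a chance to lose its immunity. It needs no
recursion for marginal probabilities and no estimate for a nonsymmetric
matrix. For fixed positive rates, a few more lines give a constant that does
not depend on the network, up to and including the threshold. The same
argument proves the two companion theorems on vaccination, provided the
disease-free single-node chain converges to a unique steady state.
\end{abstract}

\section{Introduction}

Threshold theorems have been central to mathematical epidemiology since the
work of Kermack and McKendrick \cite{KM}. When a disease, a computer virus or
a rumor spreads at random over a finite network, it disappears sooner or
later. The purpose of a threshold condition is then to guarantee that it
disappears quickly.

In the SIRS model, each of $n$ nodes cycles through the susceptible, infected
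and recovered states. The three transitions are governed by an
\emph{infection rate} $\beta$, a \emph{recovery rate} $\delta$ and an
\emph{immunity loss rate} $\gamma>0$. Let $A$ be the adjacency matrix of the
network. The main theorem of Azizan Ruhi and Hassibi
\cite[Theorem III.2]{RH} (see also \cite{RAH}) says that this Markov chain
has mixing time $O(\log n)$ when $\beta\lmax/\delta<1$. This is the theorem
we reprove. Their separate result on the endemic fixed point of the
mean-field approximation is not treated here.

The proof in \cite{RH} follows the treatment of the SIS model in \cite{AH}.
It uses linear programming duality to bound the $2n$ marginal probabilities
by a linear system, and then estimates the powers of the system matrix $M$.
The shortest route we know in the literature replaces the linear program by a
conditioning argument, which Azizan Ruhi, Thrampoulidis and Hassibi
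\cite{RTH} gave for SIS. For SIRS this leaves the second step, where $M$ is
not symmetric and can have norm greater than one below the threshold
(Section~\ref{sec:linear}). Nonsymmetric system matrices are handled in
\cite{RTH} through a Lyapunov equation. For continuous-time SIRS, Ottaviano
and Bonaccorsi \cite[Proposition 2]{OB} diagonalize the analogous matrix
under an extra assumption on its spectrum. Either method leaves a condition
number that must be controlled as $n$ grows.

We do without the linear system. Toss all the coins of the process in
advance. An infection at time $s$ can be traced back along a walk of $s$
successful tosses. If there is no such walk, each node needs only one more
successful toss to end up susceptible. A union bound over the ways in which
this can fail is the entire proof (Theorem~\ref{thm:main}). The recovered
state never enters the linear algebra, and the bad events do not depend on
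the initial state, so no worst initial state has to be identified. The later
sections are not needed for this proof. They apply the same count at the
threshold and to the vaccination models of \cite{RH}.

The tools are classical. Sampling the randomness in advance is the graphical
method of Harris \cite{Harris}. Draief, Ganesh and Massouli\'e \cite{DGM}
counted infection paths by powers of $A$ in a discrete-time SIR model. The
resulting bound on the probability that some node is still infected is also
known, from other arguments \cite{GMT,AH,RH,OB}. Our point is that these
tools alone give the full mixing theorem. Section~\ref{sec:threshold}
discards walks that backtrack, an idea related to the improved SIS bounds
obtained from pairwise probabilities in \cite{RTH} and from the
non-backtracking matrix in \cite{MPO}.

\section{Model Description}

\subsection{Exact Markov Chain Model}

Let $G$ be a connected simple undirected graph on $n\ge2$ nodes with
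adjacency matrix $A$, and let $\beta,\delta,\gamma\in(0,1]$. The state at
time $t$ is $\xi(t)\in\{0,1,2\}^n$, where $0$, $1$ and $2$ stand for
susceptible, infected and recovered. Given $\xi(t)$, the nodes move
independently. A node $i$ with $m_i$ infected neighbors makes the transition
\begin{equation}\label{eq:chain}
\begin{cases}
0\to1 & \text{with probability } 1-(1-\beta)^{m_i},\\
1\to2 & \text{with probability } \delta,\\
2\to0 & \text{with probability } \gamma,
\end{cases}
\end{equation}
and otherwise keeps its state. We write $S$ for the transition matrix.

\subsection{Construction from Independent Coins}

Set
\begin{equation}
\boxed{\;
\begin{aligned}
K&=(1-\delta)I_n+\beta A,\\
\rho&=1-\delta+\beta\lmax .
\end{aligned}\;}
\end{equation}
The spectral norm of a symmetric matrix with nonnegative entries is its
largest eigenvalue, so $\|K\|=\rho$.

Step $t$ leads from time $t-1$ to time $t$. At every step, each ordered pair
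of nodes $(j,i)$, including those with $j=i$, is \emph{open} with probability
$K_{ji}$, and each node is \emph{marked} with probability $\gamma$. These
coins are independent of each other and of $\xi(0)$. During the step,
\begin{itemize}
\item a susceptible node $i$ becomes infected if and only if $(j,i)$ is open
for some infected node $j$;
\item an infected node $i$ recovers if and only if $(i,i)$ is not open;
\item a recovered node becomes susceptible if and only if it is marked.
\end{itemize}
Different nodes use different coins, and the probabilities are those in
\eqref{eq:chain}. Hence this process is the Markov chain $S$.

\section{Epidemic Eradication ($\frac{\beta\lmax}{\delta}<1$)}

\subsection{Steady State of the MC}

For a chain with stationary distribution $\pi$ and for $0<\epsilon<1$, let
\begin{align*}
d(t)&=\sup_\mu\|\mu S^t-\pi\|_{TV},\\
t_{mix}(\epsilon)&=\min\{t: d(t)\le\epsilon\},
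\end{align*}
where $\mu$ ranges over all initial distributions \cite{LPW}. Here the
all-susceptible state $\bar0$ is absorbing and $\pi$ is the point mass on it.
Therefore $d(t)=\sup_\mu\PP_\mu\{\xi(t)\ne\bar0\}$.

\subsection{Mixing Time of the MC}

\begin{theorem}\label{thm:main}
For all integers $s,u\ge0$,
\begin{equation}\label{eq:main}
\boxed{\;d(s+u)\le n\rho^s+n(1-\gamma)^u .\;}
\end{equation}
In particular, if $\frac{\beta\lmax}{\delta}<1$, then
\begin{equation}\label{eq:tmix}
t_{mix}(\epsilon)\le
\left\lceil\frac{\log(2n/\epsilon)}{\delta-\beta\lmax}\right\rceil
+\left\lceil\frac{\log(2n/\epsilon)}{\gamma}\right\rceil ,
\end{equation}
which is $O(\log n)$ with a constant depending only on $\delta-\beta\lmax$,
$\gamma$ and $\epsilon$.
\end{theorem}

\begin{proof}
If $i$ is infected at time $t\ge1$, then $(j,i)$ is open at step $t$ for some
$j$ infected at time $t-1$: either $i$ was already infected and $j=i$, or $i$
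was susceptible and $j$ is a neighbor. An infection at time $s$ therefore
traces back to an \emph{open walk}, that is, a sequence $i_0,\dots,i_s$ with
$(i_{t-1},i_t)$ open at step $t$ for $1\le t\le s$. Different steps are
independent, so the probability that an open walk exists is at most
\begin{equation}\label{eq:count}
\sum_{i_0,\dots,i_s}K_{i_0i_1}\cdots K_{i_{s-1}i_s}
=1_n^TK^s1_n\le n\rho^s .
\end{equation}
If there is none, no node is infected at time $s$ or later. Every node that
is marked at one of the steps $s+1,\dots,s+u$ is then susceptible at time
$s+u$. The probability that some node is marked at none of these steps is at
most $n(1-\gamma)^u$, which proves \eqref{eq:main}.

Taking $s$ and $u$ to be the two summands in \eqref{eq:tmix} and using
$1-x\le e^{-x}$ makes each term in \eqref{eq:main} at most $\epsilon/2$.
\end{proof}

\subsection{Relation to the Linear Model}\label{sec:linear}

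The argument in \cite{RH} arrives at the estimate $d(t)\le2n\|M\|^t$, where
\[
M=\begin{bmatrix}(1-\gamma)I_n&\delta I_n\\0&K\end{bmatrix}.
\]
The threshold condition puts the eigenvalues of $M$ inside the unit disk, but
it does not imply $\|M\|<1$. The first row of $M$ has squared length
$(1-\gamma)^2+\delta^2$, which is $1.06$ for $\gamma=0.1$ and $\delta=0.5$,
however small $\beta$ is. Theorem~\ref{thm:main} covers these parameters too.

The estimate of \cite{RH} also follows from our count, so nothing is lost
when $\|M\|<1$. Let $a_t$ and $r_t$ be the expected numbers of infected and
recovered nodes. Distinct infected nodes end distinct open walks, so
\eqref{eq:count} gives $a_t\le n\rho^t$. Moreover $r_0\le n$ and
$r_{t+1}=(1-\gamma)r_t+\delta a_t$. By induction, entrywise,
\[
\begin{bmatrix}r_t\\a_t\end{bmatrix}\preceq nQ^t1_2,
\qquad Q=\begin{bmatrix}1-\gamma&\delta\\0&\rho\end{bmatrix}.
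\]
As $\PP\{\xi(t)\ne\bar0\}\le r_t+a_t$, we get $d(t)\le2n\|Q\|^t$. Finally
$\|Q\|\le\|M\|$, because $Q$ is the restriction of $M$ to the plane with
orthonormal basis $(v,0)$, $(0,v)$, where $v$ is a unit eigenvector of $A$
for $\lmax$.

\section{Up to the Threshold ($\frac{\beta\lmax}{\delta}\le1$)}
\label{sec:threshold}

Both \eqref{eq:tmix} and the bound in \cite{RH} blow up along a sequence of
networks for which $\lmax$ approaches $\delta/\beta$. For fixed rates this
can be avoided, because an infection cannot return immediately to the node it
came from.

\begin{theorem}\label{thm:uniform}
If $\frac{\beta\lmax}{\delta}\le1$, then
\[
t_{mix}(\epsilon)\le
2\left\lceil\frac{\log(2n/\epsilon)}{\beta^2}\right\rceil
+\left\lceil\frac{\log(2n/\epsilon)}{\gamma}\right\rceil .
\]
\end{theorem}

\begin{proof}
The walk traced back in the proof of Theorem~\ref{thm:main} never has three
consecutive entries $j,i,j$ with $i\ne j$. Otherwise $j$ would be infected at
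one time and susceptible at the next, which \eqref{eq:chain} forbids.

Take walks of length $2s$ and group their steps in pairs. Summing over the
middle node of a pair, with the forbidden triples left out, gives the matrix
$W=K^2-\beta^2D$, where $D$ is the diagonal matrix of degrees. This matrix is
symmetric with nonnegative entries, and every degree is at least one, so
\[
\|W\|=\lambda_{\max}(W)\le\rho^2-\beta^2\le1-\beta^2 .
\]
The probability of an infection at time $2s$ is thus at most
$1_n^TW^s1_n\le n(1-\beta^2)^s$. Treating the marks as before yields
$d(2s+u)\le n(1-\beta^2)^s+n(1-\gamma)^u$, and the claim follows.
\end{proof}

\section{Vaccination}

In the vaccination models of \cite{RH}, a susceptible node also receives a
vaccine with probability $\theta$ at each step, which sends it to the
recovered state. The two models differ in what happens when vaccine and
infection arrive together. We now allow any $\gamma,\theta\in[0,1]$ with
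$0<\gamma+\theta<2$, or equivalently
\[
\kappa:=|1-\gamma-\theta|<1 .
\]
This is exactly the condition for a single disease-free node to converge to a
unique steady state. In the stationary distribution $\pi$ the nodes are
independent, each susceptible with probability $\gamma/(\gamma+\theta)$ and
recovered otherwise.

We keep the open pairs, and replace the marks by independent variables
$U_i(t)$, uniform on $[0,1)$. At step $t$, a susceptible node $i$ receives
the vaccine if and only if $U_i(t)<\theta$, and a recovered node $i$ stays
recovered if and only if $U_i(t)<1-\gamma$.

\subsection{Infection-Dominant Model}

Here a susceptible node that receives both vaccine and infection becomes
infected.

\begin{theorem}\label{thm:id}
If $\kappa<1$ and $\frac{\beta\lmax}{\delta}<1$, the infection-dominant chain
satisfies
\begin{equation}\label{eq:id}
t_{mix}(\epsilon)\le
\left\lceil\frac{\log(2n/\epsilon)}{\delta-\beta\lmax}\right\rceil
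+\left\lceil\frac{\log(2n/\epsilon)}{1-\kappa}\right\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Run two copies of the chain, started from $\mu$ and from $\pi$, with the same
open pairs and the same $U_i(t)$. If there is no open walk of length $s$,
both copies are free of infection from time $s$ on. At any step $t>s$, node
$i$ then ends up recovered exactly when $U_i(t)$ is below $\theta$ or below
$1-\gamma$, according to its previous state. Unless $U_i(t)$ falls between
these two numbers, which has probability $\kappa$, the copies agree at $i$
from time $t$ on. So they differ at time $s+u$ with probability at most
$n\rho^s+n\kappa^u$.

The total variation distance between the laws of two random variables is at
most the probability that they differ \cite{LPW}. Hence
$d(s+u)\le n\rho^s+n\kappa^u$, which gives \eqref{eq:id}.
\end{proof}

\subsection{Vaccination-Dominant Model}

Here a susceptible node that receives both becomes recovered.

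\begin{theorem}
If $\kappa<1$ and $(1-\theta)\frac{\beta\lmax}{\delta}<1$, the
vaccination-dominant chain satisfies \eqref{eq:id} with $(1-\theta)\beta$ in
place of $\beta$.
\end{theorem}

\begin{proof}
Whenever $U_i(t)<\theta$, close all pairs $(j,i)$ with $j\ne i$ at step $t$.
This does not change the process. Such a pair is now open with probability
$(1-\theta)\beta A_{ji}$. The count \eqref{eq:count} used independence only
between different steps, so it holds with $(1-\theta)\beta$ in place of
$\beta$. The rest of the proof of Theorem~\ref{thm:id} is unchanged.
\end{proof}

The corresponding proofs in \cite{RH} bound the time until no node is
infected. The second summand in \eqref{eq:id} accounts for the further time
that the susceptible and recovered nodes need to approach $\pi$.

\section{Conclusions}

Logarithmic mixing of the SIRS chain below the spectral threshold, for
$\gamma>0$, follows from one union bound. The threshold condition is used
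once, to make long open walks unlikely, and $\gamma>0$ is used once, to clear
the remaining immunity. Since the bad events involve only the coins, the same
argument couples the chains with vaccination. Leaving out walks that return
immediately gives, for fixed positive rates, one bound for all connected
networks with $\beta\lmax\le\delta$.

\end{document}
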